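# Exact Characterizations of Recursive Clustering Methods, with and without the Average Degree Axiom

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recursive clustering method picks main clusters from a network, removes them, and repeats. Kitti, Pihlava and Salonen (2018) showed that connectedness, independence of irrelevant alternatives and average degree monotonicity lead to the partition obtained by maximizing the average degree, or to a coarser one. We prove that a coarser partition never occurs when networks of all finite sizes are allowed. We then drop average degree monotonicity, the axiom that has the objective function built into it. For directed weighted networks we assume instead anonymity, additivity, nondegeneracy and a closedness condition. Every such method produces the partitions obtained by maximizing the total link weight within a set $S$ divided by $g(|S|)$, for a unique concave $g$ with $g(1)=0$ and $k-1\le g(k)\le k$. All such $g$ occur. Within this family, the average degree is singled out by replication invariance, or by average degree monotonicity on one three-node network.

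JEL Classification: C71; D71; D85

Keywords: networks; clustering; densest subgraph; additivity

## 1. Introduction

We ask which recursive clustering methods for weighted directed networks are compatible with a few simple requirements. A method of this kind selects one or more main clusters, and is then applied to the network formed by the remaining nodes. The leading example is the function $F$, whose main clusters are the maximal connected sets of greatest average degree.

The function $F$ was studied axiomatically by Kitti, Pihlava and Salonen (2018), henceforth KPS. Their main theorem says that a method satisfying connectedness, independence of irrelevant alternatives and average degree monotonicity generates the partition of $F$ or a coarser one. This leaves two questions. Which coarser partitions are possible? And since the third axiom already evaluates sets by their average degree, can this criterion be derived rather than assumed?

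Theorem 1 answers the first question: none are possible. The order of the clusters is also that of $F$, except that clusters which $F$ selects simultaneously may be selected one after another. The theorem needs only the node deletion part of the independence axiom. It holds separately for directed and undirected networks, weighted or unweighted.

Theorem 2, our main result, addresses the second question for directed weighted networks. We replace average degree monotonicity by four axioms that mention no measure of cluster quality:

- The names of the nodes do not matter.
- A main cluster of two networks is a main cluster of their weighted sum.
- In at least one network with all links present, some proper subset of three or more nodes is a main cluster.
- A connected limit of undivided networks is undivided.

These axioms force the partitions obtained by maximizing
$$\frac{\text{total link weight within } S}{g(|S|)},$$
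where $g$ is concave, $g(1)=0$ and $k-1\le g(k)\le k$. Conversely, every such $g$ gives a method satisfying the axioms. The fourth axiom serves only to settle ties. One end of the family is the average degree. The other end, $g(k)=k-1$, is the ratio in the arboricity formula of Nash-Williams (1964). Corollary 1 singles out $F$ by one further condition.

The axiomatic study of clustering owes much to the impossibility theorem of Kleinberg (2002). Zadeh and Ben-David (2009) characterize single linkage when the number of clusters is given. Kuroda *et al.* (2026) show that uncountably many hierarchical methods satisfy analogues of Kleinberg's axioms. For networks, van Laarhoven and Marchiori (2014) and Willson and Warnow (2023) propose axioms and test particular quality functions and methods against them. Yanagisawa and Hara (2016) place axioms on numerical measures of density. Kawase and Miyauchi (2018) study algorithms for maximizing link weight divided by a convex or concave function of size. Such ratios are therefore not new. Our contribution is to derive them, and the bounds on $g$, without assuming that the method maximizes anything. We know of no earlier sharpening of the theorem of KPS.

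Several tools are borrowed. Our additivity axiom is modelled on the consistency condition of Smith (1973) and Young (1975) for voting rules, and the use of symmetry together with separation of convex sets follows Young. The supermodularity argument showing that maximizers can be merged is standard; it appears for instance in the algorithm of Dutta and Ray (1989) for convex games.

Section 2 introduces the model and the axioms. Section 3 contains the results. Two verifications are left to the Appendix.

## 2. Preliminaries

A *network* is a pair $G=(V,A)$, where $V$ is a nonempty finite set of natural numbers and $A=(a_{ij})_{i,j\in V}$ is a nonnegative matrix with zero diagonal. The class of all networks is $\mathcal G$. A network is *undirected* if $A$ is symmetric, *unweighted* if all entries are $0$ or $1$, and *positive* if $a_{ij}>0$ whenever $i\ne j$. Connectedness always ignores the directions of links. We write $K_k$ for a network on $k$ nodes in which $a_{ij}=1$ for all $i\neq j$.

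The restriction of $G$ to $S$ is $G[S]$, and $G-S=G[V\setminus S]$. The symbol $\subset$ allows equality, and $S+y$ means $S\cup\{y\}$. Put
$$a(S,T)=\sum_{i\in S}\sum_{j\in T}a_{ij},\qquad e(S)=a(S,S),\qquad v(S)=\frac{e(S)}{|S|}.$$
The number $v(S)$ is the *average degree* within a nonempty set $S$.

A *recursive clustering function* $f$ assigns to each $G$ a nonempty collection $M_f(G)$ of pairwise disjoint nonempty subsets of $V$, the *main clusters*. They form the first stage of the ordered partition $f(G)$. The second stage consists of the main clusters of the network left after their removal, and so on. We write $\Pi_f(G)$ for the resulting unordered partition. The network $G$ is *undivided* if $V\in M_f(G)$, and *divided* otherwise.

### 2.1. Axioms

The first three axioms are those of KPS. As in their paper, they apply to each main cluster when there are several.

**Axiom 1** (Connectedness). Every cluster is connected.

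**Axiom 2** (Independence of Irrelevant Alternatives). Let $C\in M_f(V,A)$ and $C\subset V'\subset V$. If $a'_{ij}\le a_{ij}$ for all $i,j\in V'$, with equality for $i,j\in C$, then $C\in M_f(V',A')$.

**Axiom 3** (Average Degree Monotonicity). If $C\in M_f(G)$ and $C\ne V$, then $v(C)\ge v(V)$, with strict inequality if $V$ is connected.

We often need only the following special case of Axiom 2.

**Axiom 2′** (Node Deletion). If $C\in M_f(G)$ and $C\subset T\subset V$, then $C\in M_f(G[T])$.

In particular, $G[C]$ is undivided for every main cluster $C$. The next four axioms will replace Axiom 3.

**Axiom 4** (Anonymity). An isomorphism of networks maps main clusters to main clusters.

**Axiom 5** (Additivity). If $C$ is a main cluster of both $(V,A)$ and $(V,B)$, then it is a main cluster of $(V,sA+tB)$ for all $s,t>0$.

For example, a group that is a main cluster in each of two periods remains one when the data are pooled. The case $A=B$ is scale invariance.

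**Axiom 6** (Nondegeneracy). Some positive network has a main cluster $C\ne V$ with $|C|\ge3$.

**Axiom 7** (Closedness). If the networks $(V,A^t)$ are undivided, $A^t\to A$, and $(V,A)$ is connected, then $(V,A)$ is undivided.

For the last axiom, form the *replica* $G^r$ by replacing each node with $r$ copies. The link from any copy of $i$ to any copy of $j$ has weight $a_{ij}$. Let $S^r$ be the set of all copies of nodes in $S$.

**Axiom 8** (Replication Invariance). If $C\in M_f(G)$ and $|C|\ge2$, then $C^r\in M_f(G^r)$ for all $r\ge 2$.

**Example 1.** For $0<w<1$, let $P(w)$ be the path on $\{1,2,3\}$ with $a_{12}=a_{21}=1$ and $a_{23}=a_{32}=w$. In $P(1/2)$ we have $v(V)=v(\{1,2\})=1$, and all other sets have smaller average degree. For this network, Axiom 3 says exactly that it is undivided. ◁

### 2.2. Clustering functions $F$ and $F_g$

A function on an interval of integers is *concave* if its increments $g(k+1)-g(k)$ are nonincreasing. Call a function $g$ on the positive integers *admissible* if it is concave, $g(1)=0$, and
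$$k-1\le g(k)\le k\quad\text{for all }k.$$
For $|S|\ge2$, put
$$v_g(S)=\frac{e(S)}{g(|S|)}.$$

If $A\ne0$, the main clusters of $F_g$ are the inclusion-maximal sets among the connected maximizers of $v_g$. If $A=0$, they are the singletons. The function $F$ of KPS is the case where $g(k)=k$ for all $k\ge2$. Other examples are $g(k)=k-1$ and $g(k)=k-1/k$.

Let $g$ be concave, let $\lambda\ge0$, and put $\psi(S)=e(S)-\lambda g(|S|)$. Counting links gives $e(S\cup T)+e(S\cap T)\ge e(S)+e(T)$. Hence
$$\psi(S\cup T)+\psi(S\cap T)\ge\psi(S)+\psi(T)\tag{1}$$
whenever $S\cap T\neq\emptyset$. If $g$ is concave on the nonnegative integers, as for $\psi(S)=e(S)-\lambda|S|$, then (1) holds for all $S$ and $T$.

## 3. Results

We begin with the properties of $F_g$. For $F$, Proposition 1 and the verification of Axioms 1–3 are due to KPS.

**Proposition 1.** *For every admissible $g$, $F_g$ is a well-defined recursive clustering function.*

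*Proof.* See the Appendix. □

**Proposition 2.** *For every admissible $g$, $F_g$ satisfies Axioms 1, 2, 4, 5, 6 and 7. The function $F$ also satisfies Axioms 3 and 8.*

*Proof.* See the Appendix. □

In the next lemma and theorem, $\mathcal D$ is one of four classes: all networks, all undirected networks, all unweighted networks, or all undirected unweighted networks. The lemma supplies a comparison network. In the unweighted case this is a balanced graph of prescribed density. The existence of such graphs is known (see Győri, Rothschild and Ruciński 1985), but we include a construction.

**Lemma 1.** *Let $H\in\mathcal D$ be connected, with node set $C$, and suppose that $v(C)<\rho:=\max_{S\subset C}v(S)$. Then $\mathcal D$ contains a network on a node set $N$ disjoint from $C$ such that*
$$v(C)<v(N)=\max_{S\subset N}v(S)<\rho .$$

*Proof.* In the weighted classes, take two nodes linked in both directions with a weight strictly between $v(C)$ and $\rho$.

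In the unweighted classes, $v$ is a fixed multiple of the number of links per node, where an undirected link is counted once in the undirected class. The network $H$ has at least $|C|$ links. Otherwise it would be a tree, each $S$ would contain at most $|S|-1$ links, and $C$ would maximize $v$. It therefore suffices to construct, for each rational $\lambda>1$, a network with $\lambda$ links per node in which no subset has more than $\lambda$ links per node.

Write $\lambda=d+\theta$ with $d\ge1$ an integer and $0\le\theta<1$. Choose $n>2d+2$ such that $n\theta$ is an integer. On the integers modulo $n$, link $i$ to $i+1,\dots,i+d$. Also link $i$ to $i+d+1$ if $\lfloor(i+1)\theta\rfloor>\lfloor i\theta\rfloor$. This gives $\lambda n$ links, on distinct pairs of nodes.

Split a proper subset $S$ into maximal runs of consecutive nodes. At most $\lambda L+1$ links start in a run of length $L$. One of them, from the last node of the run to its successor, leaves $S$. Thus $S$ contains at most $\lambda|S|$ links. □

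**Theorem 1.** *Let $f$ satisfy Axioms 1, 2′ and 3 on $\mathcal D$. Then $M_f(G)\subset M_F(G)$ and $\Pi_f(G)=\Pi_F(G)$ for every $G\in\mathcal D$. If one cluster appears at an earlier stage than another in $F(G)$, the same is true in $f(G)$.*

*Proof.* We first show that

(∗) a main cluster that does not maximize $v$ contains every maximizer of $v$.

Let $C$ be such a cluster, let $D$ be a maximizer, and put $\rho=v(D)$ and $\psi(S)=e(S)-\rho|S|$. Then $\psi\le0$, $\psi(D)=0$ and $\psi(C)<0$. By (1), $\psi(C\cup D)\ge\psi(C)$. If $D\not\subset C$, then
$$v(C\cup D)\ \ge\ \rho+\frac{\psi(C)}{|C\cup D|}\ >\ \rho+\frac{\psi(C)}{|C|}\ =\ v(C).$$
Since $C$ is a main cluster of $G[C\cup D]$, this violates Axiom 3. So (∗) holds.

Now suppose that some $C\in M_f(G)$ does not maximize $v$. By (∗) it contains a maximizer $D$. The network $H=G[C]$ is connected and undivided. Let $G'$ be the disjoint union of $H$ and the network on $N$ given by Lemma 1. The set $D$ maximizes $v$ in $G'$ too.

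By Axiom 1, a main cluster of $G'$ lies in $C$ or in $N$. It cannot lie in $N$, because it would then neither maximize $v$ nor contain $D$. So it lies in $C$. It is then a main cluster of $H$, and hence equals $C$. But $v(C\cup N)>v(C)$, contrary to Axiom 3.

Every $C\in M_f(G)$ is therefore a connected maximizer of $v$, and is contained in some $T\in M_F(G)$. The strict part of Axiom 3, applied to $G[T]$, gives $C=T$.

Finally, every connected maximizer lies in a member of $M_F(G)$. If some but not all members of $M_F(G)$ are removed, the others are thus exactly the main clusters of $F$ in the remaining network. So $f$ removes all members of $M_F(G)$ before it removes anything else. Induction on $|V|$ completes the proof. □

**Remark 1.** The possibility of adding nodes is essential. Suppose that only networks with at most $n$ nodes are allowed, where $n\ge4$. Select a connected component with at least $n-1$ nodes if there is one, and otherwise select the main clusters of $F$. This rule satisfies Axioms 1–3 on the restricted class, and its partitions differ from those of $F$. ◁

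We now give up Axiom 3. **In Lemmas 2–6, $f$ satisfies Axioms 1, 2, 4, 5 and 6 on $\mathcal G$.** The plan is to read off $g$ from networks with one node outside a given set, and then to show that the same $g$ governs all nested pairs of sets.

Two nodes are *twins* if interchanging them leaves $A$ unchanged.

**Lemma 2.**

*(i) A main cluster with at least two nodes contains both or neither of two twins.*

*(ii) If $X$ is the only main cluster of $H$, then every copy of $X$ is a main cluster of a disjoint union of copies of $H$.*

*(iii) If $a_{ij}>0$ and $a_{ji}>0$ for some $j$, then $\{i\}$ is not a main cluster. Moreover, every $K_k$ is undivided.*

*Proof.* (i) Otherwise interchanging the twins produces a different main cluster that meets the first. (Kuroda *et al.* (2026) use a similar exchange for hierarchies.)

(ii) A main cluster of the union lies in one copy of $H$ by Axiom 1. It is the corresponding copy of $X$ by Axiom 2′. Axiom 4 gives the other copies.

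(iii) Suppose that $K_2$ is divided. In a disjoint union of copies of $K_2$, every main cluster is then a singleton, and by Axiom 4 all singletons are main clusters. By Axioms 2 and 4, all singletons are main clusters in every unweighted network with at most one nonzero entry. Axiom 5 extends this to every network, contrary to Axiom 6. So $K_2$ is undivided.

If $\{i\}$ were a main cluster and $a_{ij},a_{ji}>0$, we could delete the other nodes, lower the two weights to a common positive value, and rescale. This would make a singleton a main cluster of $K_2$. The claim about $K_k$ now follows from (i). □

Let $X\subset V$, where $2\le k=|X|<n=|V|$ and $e(X)>0$. The *profile* of the network at $X$ is
$$q=\frac{1}{e(X)}\bigl(a(X,V\setminus X),\ a(V\setminus X,X),\ e(V\setminus X)\bigr).$$
We omit the last coordinate when $n=k+1$. The sum of the coordinates is denoted by $|q|$, so that $e(V)/e(X)=1+|q|$.

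For each profile there is exactly one network on $V$ with that profile which has $e(X)=1$ and is invariant under all permutations preserving $X$. We call it *uniform*. Let $R(k,n)$ be the set of profiles of networks in which $X$ is a main cluster. Let $U(k,n)$ be the set of profiles of undivided networks.

**Lemma 3.**

*(i) The sets $R(k,n)$ and $U(k,n)$ are convex and disjoint.*

*(ii) Let $q^0$ have positive coordinates. Suppose that each $q$ in an open neighbourhood of $q^0$ belongs to $R(k,n)$ if $|q|<|q^0|$, and to $U(k,n)$ if $|q|>|q^0|$. Then $|q|\le|q^0|$ throughout $R(k,n)$, and $|q|\ge|q^0|$ throughout $U(k,n)$.*

*Proof.* (i) By Axioms 4 and 5 we may fix $X$ and $V$ and normalize $e(X)=1$. The profile is then linear in $A$, so convexity follows from Axiom 5. Averaging a network over the permutations preserving $X$ gives the uniform network with the same profile. By Axioms 4 and 5, averaging keeps $X$, or $V$, as a main cluster. The uniform network cannot have both.

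(ii) Suppose that $q\in R(k,n)$ and $|q|>|q^0|$. For small $\theta>0$, the point $(1-\theta)q^0+\theta q$ lies in the neighbourhood and has sum above $|q^0|$. This remains true when $q^0$ in the combination is replaced by a sufficiently close $q'$ with $|q'|<|q^0|$. The resulting point is in $U(k,n)$ by hypothesis and in $R(k,n)$ by convexity, contradicting (i). The other claim is symmetric. □

Call an integer $k\ge2$ *regular* if $R(k,k+1)$ contains a point with both coordinates positive. By Axiom 2′, if a positive network has a main cluster $C\ne V$ with $|C|\geq 2$, then $|C|$ is regular.

**Lemma 4.** *There is an $m\in\{4,5,\dots\}\cup\{\infty\}$ such that $k\geq 2$ is regular exactly when $k<m$. There is also a positive, strictly increasing, concave function $g$ on the integers $2\le k\le m$ such that*
$$\begin{aligned}X\in M_f(G)&\ \Longrightarrow\ v_g(X)\ge v_g(V),\\ V\in M_f(G)&\ \Longrightarrow\ v_g(V)\ge v_g(X),\end{aligned}\tag{2}$$
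*whenever $X\subset V$, $|X|$ is regular and $|V|=|X|+1$.*

*Proof.* *Step 1: a linear threshold.* Let $k$ be regular, write $R=R(k,k+1)$ and $U=U(k,k+1)$, and let $Q$ be the open positive quadrant. By Lemma 2, the main cluster of a uniform network with profile in $Q$ is $X$ or $V$. So $Q$ is the disjoint union of the convex sets $R\cap Q$ and $U\cap Q$. The first is nonempty by regularity. The second is nonempty because $K_{k+1}$ is undivided.

Hence there are $(\beta_k,\gamma_k)\ne(0,0)$ and $\alpha$ such that $\beta_ks+\gamma_kt\le\alpha$ for $(s,t)\in R\cap Q$, with the reverse inequality on $U\cap Q$. By convexity, every point of $R$ is a limit of points of $R\cap Q$, and likewise for $U$. So the inequalities hold on all of $R$ and $U$.

By Axiom 2, $R$ is closed under lowering coordinates. If $\beta_k<0$, any point of $Q$ could be moved into $R$ by increasing its first coordinate. This would give $Q\subset R$, which is false. Thus $\beta_k\ge0$, and similarly $\gamma_k\ge0$. Since $R$ meets $Q$, we have $\alpha>0$, and we normalize $\alpha=1$.

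For $|X|=k$ and $y\notin X$, put
$$\phi(X,y)=e(X)-\beta_k\,a(X,y)-\gamma_k\,a(y,X).$$
Using Axiom 2′, we have shown that in any network containing $X+y$,
$$X\in M_f(G)\Rightarrow\phi(X,y)\ge0,\qquad X+y\in M_f(G)\Rightarrow\phi(X,y)\le0.\tag{3}$$
If $e(X)=0$, the first implication is vacuous and the second is trivial. Put $\mu_k=(\beta_k+\gamma_k)/2>0$.

*Step 2: if $k\ge2$ and $k+1$ is regular, then $k$ is regular and*
$$\mu_{k+1}\ge\mu_k+1.\tag{4}$$
Take the uniform network on $V=X+y+z$ with $|X|=k$ and profile $(w,w,0)$, where $w>0$. By Lemma 2 and Axiom 1, its main cluster is $X$ or $V$. If it is $V$, then $\phi(X+y,z)\le0$, that is, $\mu_{k+1}w\ge1+w$.

This fails for small $w$. So $X$ is then the main cluster, and deleting $z$ shows that $k$ is regular. For $w>1/\mu_k$, (3) rules out $X$, so $\mu_{k+1}\ge1+1/w$. Letting $w$ decrease to $1/\mu_k$ gives (4).

By Axiom 6 some $k\ge3$ is regular. The regular integers therefore form an interval as claimed.

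*Step 3: $\beta_k=\gamma_k$ for every regular $k$.* Let $k$ and $k+1$ be regular. Take $|X|=k$, $Y=X+y$ and $V=Y+z$. For small $\varepsilon>0$, define a positive network in which the nodes of $X$ are twins by
$$e(X)=1,\quad a(X,y)=a(y,X)=\frac1{2\mu_k},\quad a(X,z)=a(z,X)=\frac w2,\quad a_{yz}=a_{zy}=\varepsilon,$$
where $w=(1+1/\mu_k)/\mu_{k+1}-2\varepsilon$. Then $\phi(X,y)=\phi(Y,z)=0$.

By (4), $w<1/\mu_k$, so $\phi(X,z)>0$. For small $\varepsilon$ we also have $\phi(\{y,z\},x)<0$ for $x\in X$. By (3), neither $X+z$ nor $\{y,z\}$ is a main cluster of this network or of any nearby one. In a nearby network in which the nodes of $X$ are twins, the main cluster is thus $X$, $Y$ or $V$. By (3), it is $X$ if $\phi(X,y)$ and $\phi(Y,z)$ are both positive, and $V$ if both are negative.

Now move weight $\sigma$ from $a(X,z)$ to $a(X,y)$, weight $\tau$ from $a(z,X)$ to $a(y,X)$, and weight $\eta$ from $a_{zy}$ to $a_{yz}$. These amounts are small and of either sign, and the first two are spread evenly over $X$. The profile at $X$ is unchanged, while
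$$\begin{aligned}\phi(X,y)&=-\beta_k\sigma-\gamma_k\tau,\\ \phi(Y,z)&=(1+\beta_{k+1})\sigma+(1+\gamma_{k+1})\tau+(\gamma_{k+1}-\beta_{k+1})\eta.\end{aligned}$$

Suppose these two linear forms were independent. Then some small $(\sigma,\tau,\eta)$ would make both positive, and its negative would make both negative. The same profile would lie in $R(k,k+2)$ and $U(k,k+2)$, contrary to Lemma 3.

Both forms are nonzero, so they are proportional. The coefficient of $\eta$ gives $\beta_{k+1}=\gamma_{k+1}$, and the other two coefficients then give $\beta_k=\gamma_k$. Since $m\ge4$, every regular integer belongs to a pair of consecutive regular integers.

*Step 4: the function $g$.* Put $g(2)=1$, and $g(k+1)=(1+1/\mu_k)g(k)$ for regular $k$. The increments $g(k)/\mu_k$ are positive. The ratio of an increment to the preceding one is $(\mu_k+1)/\mu_{k+1}\le1$, so $g$ is concave. By Step 3,
$$\phi(X,y)=(1+\mu_k)e(X)-\mu_ke(X+y)=\mu_k\,g(k+1)\bigl(v_g(X)-v_g(X+y)\bigr).$$
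Thus (2) follows from (3). □

**Lemma 5.** *The implications (2) hold whenever $X\subset V$ and $2\le|X|<|V|\le m$.*

*Proof.* We use induction on $n=|V|$. Let $k=|X|$. By Lemma 4 we may assume $k\le n-2$. Partition $V\setminus X$ into a nonempty set $W$ and a single node $z$, and put $Y=X\cup W$.

We construct a positive network in which the nodes of $X$ are twins and the nodes of $W$ are twins. Let $e(X)=1$, and give every link within $W+z$ a small weight $\varepsilon$. Choose the remaining links symmetric, with
$$2a(X,W)=\frac{g(n-1)}{g(k)}-1-e(W),\qquad 2a(X,z)=\frac{g(n)-g(n-1)}{g(k)}-2|W|\varepsilon .$$
Both quantities have positive limits as $\varepsilon\to0$. By construction,
$$v_g(X)=v_g(Y)=v_g(V)=1/g(k).$$

Concavity gives $g(n)-g(n-1)\le g(k+1)-g(k)$, so $v_g(X+z)<v_g(X)$. For small $\varepsilon$ we also have $v_g(S+x)>v_g(S)$ whenever $S\subset W+z$, $|S|\ge2$ and $x\in X$. By Lemma 4 and Axiom 2′, neither $X+z$ nor any such $S$ is a main cluster of this network or of a nearby one. By Lemma 2, a nearby network with the same twins has $X$, $Y$ or $V$ as its main cluster.

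Let $q^0$ be the profile at $X$. Take $q$ close to $q^0$, and put $\delta=|q|-|q^0|$. Add $\delta g(n-1)/(2g(n))$ to $a(X,W)$. Then adjust $a(X,z)$, $a(z,X)$ and $a(W,z)$ so that the profile becomes $q$. Spread each change evenly over the entries concerned. The changes tend to zero as $q\to q^0$, and in the new network
$$v_g(X)=\frac1{g(k)},\qquad v_g(Y)=\frac1{g(k)}+\frac{\delta}{2g(n)},\qquad v_g(V)=\frac1{g(k)}+\frac{\delta}{g(n)}.$$

We know (2) for the pair $X\subset Y$ by induction, and for the pair $Y\subset V$ by Lemma 4. If $\delta<0$, these facts and Axiom 2′ rule out $Y$ and $V$, so $q\in R(k,n)$. If $\delta>0$, they rule out $X$ and $Y$, so $q\in U(k,n)$.

Since $1+|q^0|=g(n)/g(k)$, Lemma 3(ii) gives (2) for all networks with $e(X)>0$. If $e(X)=0$, the first implication is vacuous and the second is trivial. □

Axiom 6 concerns just one network. The next lemma shows that it forces clusters of every size $k\geq 2$ to be split off from some positive network.

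**Lemma 6.** $m=\infty$.

*Proof.* Suppose that $m$ is finite. Let $Y$ be the disjoint union of $X$ and $W$, where $|X|=2$ and $|W|=m-2\ge2$. Let $H(q)$ be the uniform network on $Y$ with profile $q$ at $X$. Choose $q^0=(s,s,\varepsilon)$ with positive coordinates and $1+|q^0|=g(m)/g(2)$. Take $\varepsilon$ so small that $v_g(W+x)>v_g(W)$ for $x\in X$.

For $q$ near $q^0$, Lemmas 2 and 4 leave only $X$ and $Y$ as possible main clusters of $H(q)$. By Lemma 5, the only main cluster is $X$ if $|q|<|q^0|$, and $Y$ if $|q|>|q^0|$.

Fix an integer $r\ge m$ with $r-1>|q^0|$, and put $n=2r$. We verify the hypothesis of Lemma 3(ii) for $R(2,n)$ and $U(2,n)$.

Let $q$ be near $q^0$ with $|q|<|q^0|$. By Lemma 2(ii), $X$ is a main cluster of a disjoint union of $n$ copies of $H(q)$. By Axiom 2, it is a main cluster of $H(q)$ together with $n-m$ isolated nodes. Thus $q\in R(2,n)$.

Let $q$ be near $q^0$ with $|q|>|q^0|$. Add to $Y$ a set $Z$ of $n-m\ge m$ nodes, and give weight $\eta>0$ to every link with an end in $Z$. These links contribute $\eta c$ to the profile, for a fixed vector $c$. On $Y$ use $H(q-\eta c)$, which is positive and undivided for small $\eta$. The whole network is positive and has profile $q$.

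By Lemma 2, a main cluster of this network is a union of some of $X$, $W$ and $Z$. If it is a proper subset, its size is regular and hence below $m$. So it is $X$ or $W$. Axiom 2′ excludes both, since $H(q-\eta c)$ is undivided. Thus $q\in U(2,n)$.

Lemma 3(ii) now gives $|q|\le|q^0|$ throughout $R(2,n)$. But Lemma 2, applied to $r$ disjoint copies of $K_2$, gives $(0,0,r-1)\in R(2,n)$. This contradicts the choice of $r$. □

The last lemma takes us from main clusters to partitions. It is a confluence argument in the manner of Newman (1942).

**Lemma 7.** *Let $f$ and $f'$ satisfy Axiom 2′ on a class of networks closed under node deletion. Suppose that in every network of the class, any main cluster of $f$ and any main cluster of $f'$ are equal or disjoint. Then $\Pi_f=\Pi_{f'}$ on the class.*

*Proof.* Assign the empty partition to the empty node set. We first claim that
$$\Pi_f(G)=\{C\}\cup\Pi_f(G-C)\quad\text{for every }C\in M_f(G).\tag{5}$$
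List the main clusters as $C=C_1,\dots,C_r$. By Axiom 2′, each $C_i$ is still a main cluster after $C_1,\dots,C_{i-1}$ have been removed. By induction on the number of nodes,
$$\Pi_f(G-C_1)=\{C_2,\dots,C_r\}\cup\Pi_f(G-C_1-\dots-C_r).$$
This gives (5). The same identity holds for $f'$.

Now use induction again, and take $C\in M_f(G)$ and $C'\in M_{f'}(G)$. If $C=C'$, the result follows from (5). Otherwise $C'\in M_{f'}(G-C)$, and
$$\Pi_f(G)=\{C\}\cup\Pi_{f'}(G-C)=\{C,C'\}\cup\Pi_{f'}(G-C-C').$$
Symmetrically, $\Pi_{f'}(G)=\{C,C'\}\cup\Pi_f(G-C-C')$. The two expressions agree by induction. □

We can now prove the main result. Proposition 2 is its converse. Say that a network has *no $g$-ties* if distinct connected sets with at least two nodes have distinct values of $v_g$.

**Theorem 2.** *Let a recursive clustering function $f$ satisfy Axioms 1, 2, 4, 5 and 6 on $\mathcal G$.*

*(a) There is a unique admissible $g$ with the following property. In every network, each main cluster $C$ either is an isolated node, or has at least two nodes and satisfies $v_g(C)\ge v_g(S)$ for all $S$ with $|S|\ge2$ and $S\cap C\ne\emptyset$.*

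*(b) For this $g$, $\Pi_f(G)=\Pi_{F_g}(G)$ for every network $G$ with no $g$-ties.*

*(c) If $f$ also satisfies Axiom 7, then $\Pi_f(G)=\Pi_{F_g}(G)$ for every $G\in\mathcal G$.*

*Proof.* (a) By Lemmas 4–6 and Axiom 2′, there is a positive, strictly increasing, concave $g$ on $\{2,3,\dots\}$ such that
$$v_g(C)\ge v_g(S)\quad\text{if } C\in M_f(G),\ \ |C|,|S|\ge2,\ \text{ and } S\subset C\text{ or }C\subset S.\tag{6}$$

*Admissibility.* Apply (6) to one of $r$ disjoint copies of $K_k$, which is a main cluster by Lemma 2. This gives $g(rk)\ge rg(k)$. The increments of $g$ decrease to a limit $d$, and
$$d=\lim_{r\to\infty}\frac{g(rk)}{rk}\ge\frac{g(k)}k>0 .$$
Rescale $g$ so that $d=1$. Then $g(k)\le k$, and all increments are at least $1$.

In the undirected path on three nodes with unit weights, the two ends are twins. By Lemma 2 and Axiom 1 the path is undivided, so (6) gives $g(3)\le2g(2)$. Setting $g(1)=0$ therefore preserves concavity. The first increment is then at least $1$ as well, so $g(k)\ge k-1$.

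*Singletons.* Suppose that $\{i\}$ is a main cluster and $e(\{i,j\})>0$. Then $G[\{i,j\}]$ is divided. Add to this two-node network a node $l$, linked to $i$ and $j$ in both directions with weight $\varepsilon$. By Lemma 2(iii), the new network has no singleton main cluster. For small $\varepsilon$,
$$v_g(\{i,l\})=v_g(\{j,l\})<v_g(\{i,j,l\})<v_g(\{i,j\}).$$
By (6) its main cluster is $\{i,j\}$. So $G[\{i,j\}]$ is undivided, a contradiction.

*Intersecting sets.* Let $C$ be a main cluster with $|C|\ge2$, and put $\psi(S)=e(S)-v_g(C)g(|S|)$. Then $\psi$ vanishes on $C$ and on singletons. By (6), $\psi\le0$ on all nonempty subsets and all supersets of $C$. If $S$ meets $C$, then (1) gives
$$\psi(S)\le\psi(S\cup C)+\psi(S\cap C)\le0.$$
This is the required inequality.

*Uniqueness.* Suppose that two different admissible functions $g$ and $h$ have the stated property. They are not proportional, since $g(k)/h(k)\to1$. Interchanging them if necessary, we can find $k\ge2$ and $w>0$ with
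$$\frac{g(k+1)}{g(k)}<1+w<\frac{h(k+1)}{h(k)}.$$
The uniform network on $X+y$ with $|X|=k$ and profile $(w/2,w/2)$ has main cluster $X$ or $X+y$. The property for $g$ excludes the first, and the property for $h$ excludes the second.

(b) Suppose that $C\in M_f(G)$ and $D\in M_{F_g}(G)$ intersect. If either is a singleton, it is an isolated node, and $C=D$ by connectedness. Otherwise $v_g(C)\ge v_g(D)$ by (a), so $C$ is a connected maximizer of $v_g$. It therefore lies in a main cluster of $F_g$, which must be $D$. Thus
$$C\subset D\quad\text{and}\quad v_g(C)=v_g(D).\tag{7}$$
If there are no $g$-ties, then $C=D$. The class of networks with no $g$-ties is closed under node deletion, so Lemma 7 applies.

(c) By Lemma 7, it suffices to prove that $C=D$ in (7). Add $\varepsilon>0$ to every off-diagonal entry of $G[D]$. This raises the value of $v_g$ on a set of size $k$ by $\varepsilon k(k-1)/g(k)$.

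The ratio $g(k)/(k-1)$ is the average of the first $k-1$ increments of $g$, so it is nonincreasing. Hence $k(k-1)/g(k)$ is strictly increasing, and $D$ is the unique maximizer in the perturbed network. By (a), that network is undivided. By Axiom 7, so is $G[D]$. Since $C$ is a main cluster of $G[D]$, we get $C=D$. □

**Remark 2.** Fix $V$ and the set of positions at which $A$ is positive. Distinct connected sets with at least two nodes contain different sets of links, so the weights that produce $g$-ties lie in finitely many hyperplanes. Even without Axiom 7, the partition is thus determined for almost all weights on every link pattern. Unlike Theorem 1, Theorem 2 makes no claim that the order of the clusters is that of $F_g$. ◁

We now return to $F$. Condition (i) below retains Axiom 3 for a single network. Condition (ii) does not refer to the average degree at all. By Proposition 2, $F$ satisfies all the hypotheses.

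**Corollary 1.** *Let $f$ satisfy Axioms 1, 2, 4, 5, 6 and 7 on $\mathcal G$. Suppose that either (i) $f$ leaves $P(1/2)$ undivided, or (ii) $f$ satisfies Axiom 8. Then $\Pi_f(G)=\Pi_F(G)$ for every $G\in\mathcal G$.*

*Proof.* Let $g$ be given by Theorem 2. It suffices to show that $g(3)/g(2)\le3/2$. Indeed, since $g(3)\ge g(2)+1$, this forces $g(2)=2$. As all increments are at least $1$, we then have $g(k)=k$ for all $k\ge2$.

In case (i), Theorem 2(a) gives $3/g(3)\ge2/g(2)$, as required.

In case (ii), suppose that $g(3)/g(2)>3/2$. Choose $w\in(1/2,1)$ with $1+w<g(3)/g(2)$. By Theorem 2(a), the main cluster of $P(w)$ is $\{1,2\}$. So $\{1,2\}^r$ is a main cluster of $P(w)^r$. Comparing it with the whole node set gives $1+w\le g(3r)/g(2r)$. The right side tends to $3/2$, a contradiction. □

Finally, none of the axioms in Theorem 2(c) can be omitted.

**Proposition 3.** *For each of Axioms 1, 2, 4, 5, 6 and 7, there is a recursive clustering function $f$ that satisfies the other five and has $\Pi_f\ne\Pi_{F_g}$ for every admissible $g$.*

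*Proof.* In each case we specify the main clusters. Let $T_\varepsilon$ consist of $K_3$ and a fourth node linked to the other three in both directions with a small weight $\varepsilon$. The proof of Proposition 2 shows that each $F_g$ selects the triangle when $\varepsilon$ is small enough.

*Without Axiom 1.* Select the largest maximizer of $e(S)/\sqrt{|S|}$. It exists because (1) makes the maximizers closed under union. A change allowed in Axiom 2 keeps the selected set a maximizer and creates no new ones. If two networks have a common maximizer, the maximizers of a positive combination are their common maximizers, which gives Axiom 5. Axioms 4 and 7 are immediate, and $T_\varepsilon$ verifies Axiom 6. Two disjoint copies of $K_2$ form a single cluster, which never happens under $F_g$.

*Without Axiom 2.* Use the main clusters of $F_h$, where $h(k)=k-1$, on three-node networks, and those of $F$ elsewhere. None of the other axioms compares networks of different sizes, so they follow from Proposition 2. This rule divides $P(3/4)$, but keeps its three nodes together once an isolated node is added. No $F_g$ does so.

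*Without Axiom 4.* Double $a_{12}$ whenever $1,2\in V$, and apply $F$. The transformation is linear and preserves inequalities and zeros, so the other axioms are inherited. The rule divides $P(3/5)$ but not its copy on $\{4,5,6\}$.

*Without Axiom 5.* Square every entry and apply $F$. The transformation is continuous and anonymous and preserves inequalities and zeros, so the other axioms are inherited. The rule leaves $P(3/4)$ undivided, but divides it when $(a_{12},a_{21})$ is changed to $(2,0)$. Each $F_g$ depends only on the sums $a_{ij}+a_{ji}$.

*Without Axiom 6.* Call a two-node set $X$ *tight* if $e(X)>a(X,V\setminus X)+a(V\setminus X,X)$. Tight pairs are connected. They are also disjoint, since each of two overlapping tight pairs would have greater weight than the other. Select all tight pairs and all components that contain no tight pair.

Axioms 1 and 4 are clear. Being a tight pair and being a component without tight pairs are both preserved by the operations in Axioms 2 and 5. A selected set is of the first kind exactly when it has two nodes, so both axioms hold. Connected networks with at most two nodes are undivided, and having no tight pair is a closed condition, so Axiom 7 holds. This rule leaves $T_\varepsilon$ undivided. It does split off pairs from some positive networks, so the number $3$ in Axiom 6 cannot be lowered to $2$.

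*Without Axiom 7.* Select the inclusion-minimal maximizers of $v$. They are disjoint by (1), and connected because the components of a maximizer are maximizers. The operations in Axioms 2 and 5 keep such a set a maximizer and keep its proper subsets strictly worse. Axiom 4 is clear, and $T_\varepsilon$ verifies Axiom 6. The rule divides $P(1/2)$ but no $P(w)$ with $1/2<w<1$. No $F_g$ does so, since $F_g$ satisfies Axiom 7. □

## Appendix

*Proof of Proposition 1.* The increments of an admissible $g$ are nonincreasing and $g(k)/k\to1$, so all increments are at least $1$. Hence
$$g(k+l)\ge g(k)+l\ge g(k)+g(l).$$

The case $A=0$ is clear. Let $A\ne0$, let $\lambda>0$ be the maximum of $v_g$, and put $\psi(S)=e(S)-\lambda g(|S|)$. Then $\psi\le0$ on nonempty sets, with equality exactly on singletons and maximizers.

If a maximizer $S$ has components $S_1,\dots,S_r$, then $0=\psi(S)\le\sum_i\psi(S_i)\le0$. So every component with at least two nodes is a maximizer. There is such a component, since $e(S)>0$. Thus connected maximizers exist.

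If two connected maximizers $S$ and $T$ intersect, (1) gives $\psi(S\cup T)\ge-\psi(S\cap T)\ge0$. Their union is then a connected maximizer. So the maximal ones are pairwise disjoint. □

*Proof of Proposition 2.* Axioms 1 and 4 hold by definition. Singletons are main clusters only when the matrix is zero, and Axioms 2 and 5 are trivial in that case. So let $C$ be a main cluster with $|C|\ge2$.

*Axiom 2.* The change leaves $v_g(C)$ fixed, raises no value of $v_g$, and creates no connected set. Thus $C$ remains a maximal connected maximizer.

*Axiom 5.* Since $v_g(S)$ is linear in the matrix, $C$ is a connected maximizer for $sA+tB$. Moreover, every maximizer for $sA+tB$ is a maximizer for both $A$ and $B$. Suppose that a connected maximizer $T$ for $sA+tB$ strictly contains $C$. One of the matrices, say $A$, has a link between $C$ and $T\setminus C$. The component of $T$ under $A$ that contains $C$ is then strictly larger than $C$. By the previous proof it is a maximizer for $A$, contradicting the maximality of $C$.

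*Axiom 6.* Take $K_3$ together with an isolated node. The triangle is the unique maximizer of $v_g$, because $g(3)\le2g(2)$ and $g(4)>g(3)$. It remains so when the missing links receive a small positive weight.

*Axiom 7.* The case $|V|=1$ is trivial. Otherwise $V$ maximizes $v_g$ along the sequence, and hence in the limit. Being connected, it is the main cluster.

*Axiom 3 for $F$.* We have $v(C)\ge v(V)$ for every main cluster $C$. If equality holds and $V$ is connected, then $C=V$ by maximality.

*Axiom 8 for $F$.* Copies of the same node are twins. Lemma 2(i) uses only anonymity, so every main cluster of $G^r$ has the form $S^r$. Since $v(S^r)=rv(S)$, the maximum of $v$ in $G^r$ is $rv(C)$. The set $C^r$ is connected because $C$ is connected and has at least two nodes. It is therefore a connected maximizer, and lies in some main cluster $S^r$. Then $S$ is a connected maximizer in $G$ containing $C$, so $S=C$. □
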